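# Rare failures in the spiked Wigner model: A replica formula for the error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked Wigner model, the replica-symmetric formula gives the error that the best estimator makes on a typical instance. We ask how small the probability of a larger error can be made. For every bounded prior, signal-to-noise ratio and non-trivial error level, we compute the optimal exponential rate of this probability for estimators that return a long but bounded list of candidates. The answer is a single-letter formula. One deforms the scalar Gaussian channel, and pays the relative entropy of the deformation plus the depth of a bad critical point in the deformed replica-symmetric potential. For symmetric priors we also find the optimal exponent of weak recovery by a single estimator. It is minus the *Franz–Parisi potential* at zero overlap.

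## 1 Introduction

The spiked Wigner model is a basic example of a high-dimensional inference problem whose limits can be computed exactly. One observes
$$Y=\sqrt{\lambda/N}\,x^*x^{*\top}+W, \tag{1}$$
where $\lambda>0$ and $W$ is symmetric, with independent entries that are $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. The entries of $x^*$ are i.i.d. from a prior $P$ on $[-K,K]$ which is not a point mass. We write $[x_-,x_+]$ for the convex hull of its support, $x\cdot x'=\frac1N\sum_i x_ix_i'$, and $\|x\|^2=x\cdot x$.

Let $\mathbb P_\lambda$ be the law of $Y$. The posterior is $Z(\cdot)/Z$, where
$$Z(E)=\int_E e^{-H(x)}\,\mathrm dP^{\otimes N}(x),\qquad -H(x)=G(x)-\frac{N\lambda}{4}\|x\|^4,\qquad G(x)=\frac12\sqrt{\frac\lambda N}\,x^\top Yx,$$
and $Z=Z(\mathbb R^N)=\mathrm d\mathbb P_\lambda/\mathrm d\mathbb P_0$.

We recall the replica-symmetric (RS) formula in a form suited to our purpose. Let $\mathsf Q_*$ be the joint law of $X\sim P$ and the path $y_t=tX+B_t$, $t\ge0$, where $B$ is an independent Brownian motion. We call a *channel* any law $\mathsf Q$ of a pair $(X,y)$ with $\mathrm{KL}(\mathsf Q\|\mathsf Q_*)<\infty$. With $M_t=\mathbb E_{\mathsf Q}[X\mid y_s,\,s\le t]$, set
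$$\Gamma_{\mathsf Q}(t)=\mathbb E_{\mathsf Q}M_t^2,\qquad \mathrm{mmse}_{\mathsf Q}(t)=\mathbb E_{\mathsf Q}(X-M_t)^2,\qquad F_{\mathsf Q}(q)=\frac12\int_0^{\lambda q}\Gamma_{\mathsf Q}(t)\,\mathrm dt-\frac{\lambda q^2}{4}.$$
The critical points of $F_{\mathsf Q}$ are the *fixed points* $q=\Gamma_{\mathsf Q}(\lambda q)$. By the I-MMSE identity, $F_{\mathsf Q_*}$ is the usual RS potential, and the RS formula reads
$$\lim_{N\to\infty}\frac1N\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_0)=\phi_{\mathsf{RS}}(\lambda):=\sup_{q\ge0}F_{\mathsf Q_*}(q).$$

El Alaoui and Krzakala [EK18] prove this through the Franz–Parisi potential $\Phi(m)$, the limit of $\frac1N\log Z(|x\cdot x^*-m|\le\epsilon)$ as $N\to\infty$ and then $\epsilon\to0$. On a typical instance, the posterior gives mass about $e^{-N(\phi_{\mathsf{RS}}-\Phi(m))}$ to the overlap $m$. It is tempting to read this number as a probability of error. But errors are also caused by atypical instances, which $\Phi$ does not describe. So *how small can the probability of a large estimation error be made?*

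We let the estimator return a list $\mathcal L(Y)$ of at most $L$ vectors, and define
$$\pi_N(D,L):=\inf_{\mathcal L}\ \Pr\Big(\min_{c\in\mathcal L(Y)}\|x^*-c\|^2\ge D\Big).$$
A list is already needed to absorb the sign of $x^*$ when $P$ is symmetric. In coding theory, long bounded lists are also the setting in which the reliability function is known at all rates. For $D>D_{\max}:=(x_+-x_-)^2/4$, a constant estimator never fails. Define
$$\mathcal E(D):=\inf\Big\{\mathrm{KL}(\mathsf Q\|\mathsf Q_*)+\sup_{u\ge0}F_{\mathsf Q}(u)-F_{\mathsf Q}(q)\ :\ q=\Gamma_{\mathsf Q}(\lambda q),\ \ \mathrm{mmse}_{\mathsf Q}(\lambda q)\ge D\Big\}, \tag{2}$$
where the infimum is over channels $\mathsf Q$ and $q\ge0$. We call the minimized expression the *cost* of $(\mathsf Q,q)$.

**Theorem 1.** *For all $\lambda>0$ and $0<D<D_{\max}$,*
$$\lim_{L\to\infty}\liminf_{N\to\infty}\frac1N\log\pi_N(D,L)=\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\log\pi_N(D,L)=-\mathcal E(D).$$
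*On $(0,D_{\max})$ the function $\mathcal E$ is finite and continuous. It vanishes exactly when $D\le\mathbb E_PX^2-q^*$, where $q^*$ is the smallest maximizer of the RS potential.*

The two terms of the cost describe two ways to fail. The data can look as if they came from a worse channel, and the spike can lie in a part of the posterior that has small weight. The choice $\mathsf Q=\mathsf Q_*$ gives a statistical meaning to the non-optimal critical points $q$ of the RS potential. For each of them, every estimator makes an error of at least $\mathbb E_PX^2-q$ with probability at least $e^{-N(\phi_{\mathsf{RS}}-F_{\mathsf Q_*}(q))-o(N)}$, provided this error level is below $D_{\max}$.

No list is needed if the goal is only to correlate with $x^*x^{*\top}$. Let
$$\varpi_N(\alpha):=\inf_{\widehat M}\ \Pr\big(x^{*\top}\widehat M(Y)\,x^*\le\alpha N\big),$$
where $\widehat M$ ranges over matrix estimators of Frobenius norm at most one.

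**Theorem 2.** *If $P$ is symmetric then, reading the inner limit as either $\liminf$ or $\limsup$,*
$$\lim_{\alpha\downarrow0}\lim_{N\to\infty}\frac1N\log\varpi_N(\alpha)=-\lim_{N\to\infty}\frac1N\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)=\Phi(0).$$

Thus the typical-instance rate $\phi_{\mathsf{RS}}-\Phi(0)$ overstates the error exponent by exactly $\phi_{\mathsf{RS}}$. For the Rademacher prior, $\Phi(0)+\lambda/4+\log2$ is the free entropy of the Sherrington–Kirkpatrick model at inverse temperature $\sqrt\lambda$. So replica symmetry breaking, which is absent from the typical behavior of Bayes-optimal estimation, governs its probability of failure.

## 2 Comment on the existing results

The RS formula and the typical error were established in [BDM+16, DAM17, LM19], and the short proof in [EK18] is our starting point. Overlap concentration was deduced from the Franz–Parisi bound in [EKJ17]. The sharpest results we know on atypical overlaps are the large deviation principles of Guionnet, Ko, Krzakala and Zdeborová [GKKZ23] and of Chen and Issa [CI26]. They identify $\Phi$, and they concern typical data. Large deviations over the data are known for one particular estimator, the top eigenvector [BG20]. They have also been studied for spin-glass free energies [Tal07, Pei26]. We know of no earlier determination of an optimal estimation exponent in this model. The shape of (2) recalls the classical exponents for memoryless channels and sources [SGB67, Har68, Mar74].

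The proof rests on a geometric observation. The posterior mass that no bounded list can cover is the mass carried by large regular simplices of squared radius at least $D$. The weight of such simplices depends on the noise essentially only through the energy of their center. This last fact is Subag's multi-replica concentration [Sub18], and our treatment of a fixed center follows the generalized TAP approach of Chen, Panchenko and Subag [CPS23].

It remains to find the large deviations of the center. An RS comparison in the spirit of [EK18] gives an upper bound. We match it at the optimum of (2) by embedding the rare event in a larger spin system, where it becomes typical. The one deep input is the Parisi formula for vector spins [Pan18, CM25]. We use it through the control representation of Auffinger and Chen [AC15] and the martingale form due to Mourrat [Mou23], of which Lemmas 5 and 6 are variants.

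The lower bound on $\pi_N(D,L)$ holds for every $L$, including $L=1$. We do not determine the exact exponent at a fixed $L$.

## 3 Proof of Theorem 1

The letter $C$ denotes constants that depend only on $\lambda,P,D$. For a function $\Gamma$ we write
$$J_\Gamma(t)=\frac12\int_0^t\Gamma(s)\,\mathrm ds-\frac{t^2}{4\lambda},$$
so that $F_{\mathsf Q}(q)=J_{\Gamma_{\mathsf Q}}(\lambda q)$. Since $\Gamma_{\mathsf Q}$ is non-negative and non-decreasing, we have the following.

$(\star)$ If $q$ is a fixed point, so is any maximizer of $F_{\mathsf Q}$ on $[0,q]$. Replacing $q$ by this maximizer does not increase the cost and does not decrease $\mathrm{mmse}_{\mathsf Q}(\lambda q)$.

The lemmas and propositions below are proved in Section 3.3.

**Lemma 3.** *Suppose that $\mathrm{KL}(\mathsf Q\|\mathsf Q_*)\le C_0$ and $|\Gamma_{\mathsf Q}(r)-r/\lambda|\le\Delta\le1$. Then, with $J=J_{\Gamma_{\mathsf Q}}$ and $C$ depending also on $C_0$,*
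$$\mathcal E(\mathrm{mmse}_{\mathsf Q}(r))\le\mathrm{KL}(\mathsf Q\|\mathsf Q_*)+\sup_{t\ge r}J(t)-J(r)+C\sqrt\Delta .$$
*Moreover, $\mathcal E$ has the properties listed in Theorem 1.*

**Simplices.** Let $\mathrm{Far}(\mathcal L)=\{x:\|x-c\|^2\ge D\ \text{for all }c\in\mathcal L\}$. Then
$$\pi_N(D,L)=\mathbb E_0\inf_{|\mathcal L|\le L}Z(\mathrm{Far}(\mathcal L)). \tag{3}$$
By upper semicontinuity the infimum can be restricted to rational lists, so there is no issue of measurability.

Let $\epsilon\in(0,1)$, $k\ge1/\epsilon$, $m\in[-K,K]^N$ and $d\in[0,4K^2]$. Let $\mathcal S(m,d)$ be the set of $k$-tuples $x^l=m+\xi^l$ of points of $[-K,K]^N$ such that
$$|\xi^l\cdot\xi^{l'}-d\,\mathbf 1\{l=l'\}|\le\epsilon\quad\text{for all }l,l'.$$
The Gram matrix of the $\xi^l$ has operator norm at most $d+k\epsilon$. Hence
$$\frac1k\sum_l(v\cdot\xi^l)^2\le C\epsilon\|v\|^2\quad\text{for all }v\in\mathbb R^N. \tag{4}$$

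A *type* is a finitely supported probability measure on $[-K,K]$ with rational weights. The type of $m$ is the empirical distribution of its entries. For $m$ of type $\mu$ we define
$$V_N(\mu,d)=\frac1{kN}\,\mathbb E_0\log\int_{\mathcal S(m,d)}e^{-\sum_lH(\xi^l)}\prod_l\mathrm dP^{\otimes N}(x^l)\in[-\infty,\infty).$$

**Lemma 4.** *Put $\Theta=\mathcal E(D)+\lambda K^4+1$. Let $\epsilon$ be small, and let $\mathcal A\subset[-K,K]$ and $\mathcal D\subset[0,4K^2]$ have at most $\epsilon^{-2}$ points each. For large $N$ there is an event $\Omega$ with $\mathbb P_0(\Omega^c)+\mathbb P_\lambda(\Omega^c)\le e^{-\Theta N}$ on which $Z\le e^{CN}$ and*
$$\frac1{kN}\log Z^{\otimes k}(\mathcal S(m,d))=\frac{G(m)}N-\frac\lambda4\big(\|m\|^4+2d\|m\|^2\big)+V_N(\mu,d)+O(\epsilon^{1/4})$$
*for all $d\in\mathcal D$ and all $m\in\mathcal A^N$, where $\mu$ is the type of $m$.*

**The Parisi formula.** Let $\nu$ be a finite measure of bounded support on $\mathbb R^p$. Let $\zeta$ be a probability measure on some interval $[0,T]$, with distribution function $\zeta(t)$. Let $f=f^\nu_\zeta$ solve
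$$\partial_tf+\tfrac12\big(\operatorname{tr}\nabla^2f+\zeta(t)|\nabla f|^2\big)=0,\qquad f(T,u)=\log\int e^{u^\top\sigma-T|\sigma|^2/2}\,\mathrm d\nu(\sigma).$$
Enlarging $T$ does not change $f$.

Fix an integer $n$. For $\sigma,\sigma'\in(\mathbb R^p)^{N/n}$ put $\sigma\cdot\sigma'=\sigma^\top\sigma'/N$. Let $G$ be a centered Gaussian process with covariance $\frac{N\lambda}2(\sigma\cdot\sigma')^2$; for $p=n$ this is the law of our $G$ under $\mathbb P_0$. Then, along multiples of $n$,
$$\lim_{N\to\infty}\frac1N\mathbb E\log\int e^{G(\sigma)-\frac{N\lambda}4\|\sigma\|^4}\mathrm d\nu^{\otimes N/n}(\sigma)=\inf_\zeta\Big\{\frac1nf^\nu_\zeta(0,0)+\frac1{4\lambda}\int t^2\,\mathrm d\zeta\Big\}. \tag{5}$$
This is the Parisi formula with self-overlap correction, [CM25, Corollary 8.3] as stated in [Che23, (1.3)], for the convex covariance function $a\mapsto\frac\lambda{2n}(\operatorname{tr}a)^2$. The gradient of this function is a multiple of the identity, so the matrix path in that formula enters only through its trace.

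Let $B$ be a Brownian motion in $\mathbb R^p$ for a filtration $(\mathcal F_t)$, let $X$ be a bounded random vector, and let $M_t=\mathbb E[X|\mathcal F_t]$. Define
$$\mathcal I_T(X,\nu)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|\mathcal F_T)\,\|\,\nu\big)-\mathbb E[X^\top B_T]+\frac12\int_0^T\mathbb E|X-M_t|^2\,\mathrm dt .$$

**Lemma 5.** *(a) With $\Gamma(t)=\frac1n\mathbb E|M_t|^2$, every $\zeta$ on $[0,T]$ satisfies*
$$\frac1nf_\zeta^\nu(0,0)+\frac1{4\lambda}\int t^2\,\mathrm d\zeta\ \ge\ -\frac1n\mathcal I_T(X,\nu)-\int J_\Gamma\,\mathrm d\zeta .$$
*(b) Under any channel $\mathsf Q$, the filtration of $y$ carries a Brownian motion $B$ for which $\mathcal I_T(X,P)\le\mathrm{KL}(\mathsf Q\|\mathsf Q_*)$ for all $T$.*

Let $\mu$ be a type, $w=(w_a)_{a\in\operatorname{supp}\mu}$ and $b\in\mathbb R$. Let $\nu_a$ be the law of $\xi=x-a$ under $P$, multiplied by $e^{w_a\xi+b\xi^2}$. Set
$$\mathcal P_\mu(\zeta,w,b)=\sum_a\mu(a)f_\zeta^{\nu_a}(0,0)+\frac1{4\lambda}\int t^2\,\mathrm d\zeta,\qquad \mathcal P_\mu(w,b)=\inf_\zeta\mathcal P_\mu(\zeta,w,b).$$
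For $m$ of type $\mu$, let $\widetilde Z=\int e^{-H(\xi)}\prod_i\mathrm d\nu_{m_i}(\xi_i)$. Grouping the sites into blocks of type $\mu$ and applying (5) to a product measure gives $\frac1N\mathbb E_0\log\widetilde Z\to\mathcal P_\mu(w,b)$.

**Lemma 6.** *The infimum $\mathcal P_\mu(w,b)$ is attained at some $\zeta$ on $[0,4\lambda K^2]$. There are channels $\mathsf Q_a$, $a\in\operatorname{supp}\mu$, with the following properties. Draw $A\sim\mu$ and $(X,y)\sim\mathsf Q_A$, and put $\xi=X-A$ and $\gamma(t)=\mathbb E\big[\mathbb E[\xi\mid A,y_{\le t}]^2\big]$. Then:*

1. *$\mathcal P_\mu$ is convex and differentiable, with $\partial_{w_a}\mathcal P_\mu=\mathbb E[\xi\mathbf 1_{A=a}]$ and $\partial_b\mathcal P_\mu=\mathbb E\xi^2$.*
2. *$\mathcal P_\mu(w,b)=\mathbb E[w_A\xi+b\xi^2]-\mathbb E\,\mathrm{KL}(\mathsf Q_A\|\mathsf Q_*)-\sup J_\gamma$.*
3. *If $\gamma(0)=0$, then $0\in\operatorname{supp}\zeta$.*

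Finally we recall Guerra's interpolation [Gue03]. For finitely supported $\zeta$, let $(v_\alpha)$ be the Ruelle cascade whose overlap $t_{\alpha,\alpha'}$ has law $\zeta$. Let $z_i(\alpha)$, $i\le N$, be independent Gaussian processes with covariance $t_{\alpha,\alpha'}$. Let $\langle\cdot\rangle_s$ be the Gibbs average on pairs $(\xi,\alpha)$ with reference measure $v_\alpha\prod_i\mathrm d\nu_{m_i}$ and log-weight
$$\sqrt s\,G(\xi)-\frac{sN\lambda}4\|\xi\|^4+\sqrt{1-s}\,z(\alpha)^\top\xi-\frac{(1-s)Nt_{\alpha,\alpha}}2\|\xi\|^2 .$$
Under $\mathbb E\langle\cdot\rangle_s$, the array $t_{l,l'}=t_{\alpha^l,\alpha^{l'}}$ has the same law as under the cascade [Pan13, Chapters 2 and 4]. In particular, $t_{l,l'}\le\tau$ for all $l<l'\le k$ with probability $\zeta([0,\tau])^{k-1}$. Gaussian integration by parts gives, for every $N$,
$$\frac1N\mathbb E_0\log\widetilde Z=\mathcal P_\mu(\zeta,w,b)-\frac\lambda4\int_0^1\mathbb E\big\langle(\xi^1\cdot\xi^2-t_{1,2}/\lambda)^2\big\rangle_s\,\mathrm ds. \tag{6}$$

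### 3.1 The lower bound

Fix $L$, a channel $\mathsf Q$ and a fixed point $q$ with $\mathrm{mmse}_{\mathsf Q}(\lambda q)=D+\delta$ for some $\delta>0$. Since $\mathcal E$ is continuous, it suffices to prove
$$\liminf_{N\to\infty}\frac1N\log\pi_N(D,L)\ge-\mathrm{cost}(\mathsf Q,q). \tag{7}$$
Write $r=\lambda q$, $\Gamma=\Gamma_{\mathsf Q}$ and $J=J_\Gamma$. By $(\star)$ we may assume that $J(r)=\max_{[0,r]}J$. Let $B$ be given by Lemma 5(b), and add independent randomness to $\mathcal F_0$.

We first quantize $M_r$. Cut $[-K,K]$ into at most $C/\eta$ cells of length at most $\eta$. With probability $1-\eta$, report the cell of $M_r$. Otherwise report an independent cell, drawn from a law of full support chosen so that the report has rational probabilities. Let $A$ be the conditional mean of $X$ given the report, and let $\mu$ be its law. As $X$ is not constant, $\mu$ is a type supported in $(x_-,x_+)$. With $q'=\mathbb EA^2$,
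$$\mathbb E[X|A]=A,\qquad q-q'=\mathbb E(M_r-A)^2\le C\eta,\qquad d:=\mathbb E(X-A)^2\ge D+\delta. \tag{8}$$

The next two propositions produce a center of high energy and a heavy simplex around it.

**Proposition 7** (Rare centers). *For small $\eta$ there is an $n$ such that, for all large multiples $N$ of $n$,*
$$\mathbb P_0\Big(\max_{m\text{ of type }\mu}\frac{G(m)}N\ge\mathbb E[XB_r]+2J(r)-\eta^{1/5}\Big)\ge e^{-N(J(r)+2\eta)} .$$

**Proposition 8.** *For any type $\mu$ supported in $(x_-,x_+)$, any $d\in[0,4K^2]$ and any $\epsilon\in(0,1)$,*
$$\liminf_{k\to\infty}\liminf_{N\to\infty}V_N(\mu,d)\ge S(\mu,d):=\inf_{w,b}\{\mathcal P_\mu(w,b)-bd\},$$
*where $N$ runs over the integers for which $N\mu$ has integer weights.*

To bound $S(\mu,d)$, we apply Lemma 5(a) conditionally on $A$. We use the variable $\xi=X-A$, the filtration $(\mathcal F_{r+t})$ and the Brownian motion $B_{r+t}-B_r$. By (8), $\mathbb E[w_A\xi+b\xi^2]=bd$ and $\mathbb E(M_{r+t}-A)^2=\Gamma(r+t)-q'$. Taking $T=4\lambda K^2$, we get
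$$S(\mu,d)\ge-\mathcal I_{r+T}(X,P)-\mathbb E[XB_r]+\frac12\int_0^r\mathrm{mmse}_{\mathsf Q}(t)\,\mathrm dt-\big(\sup J-J(r)\big)-C\eta .$$
Since $\mathbb EX^2=q'+d$, the integral term equals $\frac\lambda4(q'^2+2q'd)-J(r)+O(\eta)$. Lemma 5(b) then gives
$$S(\mu,d)-\frac\lambda4(q'^2+2q'd)\ge-\mathrm{cost}(\mathsf Q,q)-\mathbb E[XB_r]-J(r)-C\eta .$$

Take $\epsilon$ small, then $k$ large, then $N$ a large multiple of $n$. Intersect the event of Proposition 7 with the event $\Omega$ of Lemma 4. Since $J(r)\le\lambda K^4/4$, the intersection has $\mathbb P_0$-probability at least $\frac12e^{-N(J(r)+2\eta)}$. On it, some $m$ satisfies
$$\frac1{kN}\log Z^{\otimes k}(\mathcal S(m,d))\ge J(r)-\mathrm{cost}(\mathsf Q,q)-C\eta^{1/5}. \tag{9}$$

Now consider a tuple in $\mathcal S(m,d)$ and a point $c$, and put $v=c-m$. If $\|x^l-c\|^2<D$ and $\epsilon\le\delta/2$, then $2v\cdot\xi^l>\delta/2+\|v\|^2$, so that $(v\cdot\xi^l)^2>\frac\delta2\|v\|^2$. By (4), for any list $\mathcal L$ of size $L$, all but a fraction $\theta=CL\epsilon/\delta$ of the $x^l$ lie in $\mathrm{Far}(\mathcal L)$. Therefore
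$$Z^{\otimes k}(\mathcal S(m,d))\le2^k\,Z(\mathrm{Far}(\mathcal L))^{(1-\theta)k}\,Z^{\theta k}. \tag{10}$$
We combine (3), (9), (10) and $Z\le e^{CN}$, and let $\epsilon\to0$ and then $\eta\to0$. This proves (7) along multiples of $n$.

For other $N$, run the argument on the first $n\lfloor N/n\rfloor$ coordinates, with $D+\delta/2$ in place of $D$. On the event $\|Y\|_{\mathrm{op}}\le C\sqrt N$, the remaining coordinates change $H$ by only $O(\sqrt N)$.

### 3.2 The upper bound

The first step is a converse to (10), valid for any measure.

**Proposition 9** (Covering). *For small $\epsilon$ there are $k\ge1/\epsilon$, $L$, and sets $\mathcal A\subset[-K,K]$ and $\mathcal D\subset[D-\epsilon,4K^2]$ of at most $\epsilon^{-2}$ points, with the following property. For every $N$ and every probability measure $\rho$ on $[-K,K]^N$,*
$$\inf_{|\mathcal L|\le L}\rho(\mathrm{Far}(\mathcal L))^{1+\epsilon}\le L\Big(\sum_{m\in\mathcal A^N,\ d\in\mathcal D}\rho^{\otimes k}(\mathcal S(m,d))\Big)^{1/k}.$$

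**Proposition 10** (Interpolation upper bound). *Let $\mu$ be the type of a vector in $[-K,K]^N$, let $q=\int a^2\,\mathrm d\mu$, and let $d\in[D-\epsilon,4K^2]$. Then*
$$U:=\frac1N\log\mathbb E_0\exp\Big(\max_{m\text{ of type }\mu}G(m)\Big)-\frac\lambda4(q^2+2qd)+V_N(\mu,d)\le-\mathcal E(D)+o_\epsilon(1),$$
*where $o_\epsilon(1)\to0$ as $\epsilon\to0$, uniformly in $N,k,\mu,d$.*

Apply Proposition 9 to the posterior, and let $p=\inf_{\mathcal L}Z(\mathrm{Far}(\mathcal L))/Z$. Either $p\le e^{-\Theta N}$, or $p\le e^{\epsilon\Theta N}p^{1+\epsilon}$. The sum has at most $\epsilon^{-2(N+1)}$ terms and $k\ge1/\epsilon$. So for small $\epsilon$ and large $N$, (3) gives
$$\pi_N(D,L)\le e^{-\Theta N}+\mathbb P_\lambda(\Omega^c)+e^{\sqrt\epsilon N}\,\mathbb E_0\Big[\mathbf 1_\Omega\max_{m,d}Z^{\otimes k}(\mathcal S(m,d))^{1/k}\Big].$$
Insert Lemma 4 and split the maximum according to the type of $m$. There are polynomially many types, so Proposition 10 yields
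$$\limsup_{N\to\infty}\frac1N\log\pi_N(D,L)\le-\mathcal E(D)+o_\epsilon(1).$$
As $\pi_N(D,L)$ is non-increasing in $L$, Theorem 1 follows. ∎

### 3.3 Proofs of the intermediate results

***Proof of Proposition 7.*** Since $0\le J(r)\le\frac12\int_0^r\Gamma$, there is $t_0\in[0,r]$ with
$$\frac12\int_0^{t_0}\Gamma=J(r),\qquad\text{or equivalently}\qquad\frac12\int_{t_0}^r\Gamma=\frac{r^2}{4\lambda}.$$
Let $\Lambda=\exp\big(\int_0^{t_0}M\,\mathrm dB+\frac12\int_0^{t_0}M^2\,\mathrm dt\big)$ and $\mathrm d\mathsf Q'=\Lambda^{-1}\mathrm d\mathsf Q$. By Girsanov's theorem, $B'_t=B_t+\int_0^{t\wedge t_0}M_s\,\mathrm ds$ is a Brownian motion under $\mathsf Q'$. Under $\mathsf Q$ we have
$$\mathbb E\log\Lambda=J(r),\qquad\mathbb E[M_rB'_r]=\mathbb E[XB_r]+2J(r).$$

*Selecting a column.* Let $n$ be large and such that $n\mu$ has integer weights, and let $\ell=\lceil e^{n(J(r)+\eta)}\rceil$. Take an $n\times\ell$ array of independent copies of the filtered space under $\mathsf Q'$. It carries a Brownian motion $\widehat B$ in $\mathbb R^{n\times\ell}$, made of the copies of $B'$.

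Let $\Lambda_c$ be the product of the copies of $\Lambda$ in column $c$. Accept column $c$ with probability $\Lambda_ce^{-n(J(r)+\eta/2)}$ if this number is at most one, and reject it otherwise. Select the first accepted column, or column 1 if there is none. We put the coins used for this in the $\sigma$-field at time zero, so the selection is known at time $t_0$.

By the law of large numbers, each column is accepted with probability $(1-o_n(1))e^{-n(J(r)+\eta/2)}$. Hence some column is accepted with probability $1-o_n(1)$. Given this, the selected column has the law $\mathsf Q^{\otimes n}$ conditioned on an event of probability $1-o_n(1)$.

Let $\Sigma$ be the set of $n\times\ell$ matrices that have one column of type $\mu$ and vanish elsewhere. Define $\widehat X\in\Sigma$ by writing the copies of $A$ in the selected column, and changing as few entries as possible to obtain type $\mu$. On average only $o(n)$ entries change. Let $\widehat\Gamma(t)=\frac1n\mathbb E|\mathbb E[\widehat X|\mathcal F_t]|^2$, in the product filtration.

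For $t\ge t_0$, conditional expectations given $\mathcal F_t$ are the same under $\mathsf Q$ and $\mathsf Q'$. By (8), for large $n$ we therefore have
$$\frac1n\mathbb E[\widehat X^\top\widehat B_r]\ge\mathbb E[XB_r]+2J(r)-C\sqrt\eta,\qquad\widehat\Gamma(t)\ge\Gamma(t)\mathbf 1_{t\ge t_0}-C\sqrt\eta\quad(t\le r).$$
Here matrices are viewed as vectors, and the event that no column is accepted is handled by Cauchy–Schwarz. Also $\widehat\Gamma(t)=q'\le q$ for $t\ge r$.

It follows that $\widehat J=J_{\widehat\Gamma}$ satisfies $\sup\widehat J-\widehat J(r)\le C\sqrt\eta$. Indeed, $\widehat J$ is non-increasing after $r$. Up to an error $C\sqrt\eta$, the difference $\widehat J(r)-\widehat J(t)$ is at least $J(r)-J(t)\ge0$ for $t_0\le t\le r$, and at least $t^2/(4\lambda)$ for $t\le t_0$.

*The enlarged system.* Apply (5) with $\nu$ uniform on $\sqrt\beta\,\Sigma$. Its left side is at most $\frac\beta N\mathbb E\max_{\Sigma^{N/n}}G-\beta^2\lambda q'^2/4$. We bound its right side by Lemma 5(a), using the vector $\sqrt\beta\widehat X$ and the Brownian motion $\sqrt\beta\widehat B_{t/\beta}$. This gives the lower bound
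$$\frac\beta n\mathbb E[\widehat X^\top\widehat B_r]-\frac{\log|\Sigma|}n-\beta^2\Big(\frac12\int_0^r(q'-\widehat\Gamma)+\sup\widehat J\Big).$$
Now $\frac12\int_0^r(q'-\widehat\Gamma)\le\lambda q'^2/4-\widehat J(r)$, and $\frac1n\log|\Sigma|\le C\log(1/\eta)$. With $\beta=\eta^{-1/4}$ we obtain
$$\liminf_{N\to\infty}\frac1N\mathbb E\max_{\Sigma^{N/n}}G\ge\mathbb E[XB_r]+2J(r)-C\eta^{1/4}\log(1/\eta).$$
By Gaussian concentration, the maximum exceeds the level in the proposition with probability tending to one.

There are $\ell^{N/n}$ ways to choose one column in each of the $N/n$ blocks. For each choice, the restricted process has the law of the original $G$ on a set of vectors of type $\mu$. By a union bound, the probability in the proposition is at least $\frac12\ell^{-N/n}$. ∎

***Proof of Proposition 8.*** Assume that $S(\mu,d)>-\infty$. For $\kappa>0$, minimize $\mathcal P_\mu(w,b)-bd+\kappa b^2/2$. A minimizer exists: by Jensen's inequality,
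$$f^{\nu_a}_\zeta(0,0)\ge\log\int e^{w_a(x-a)}\mathrm dP(x)-C(1+|b|)\quad\text{for $\zeta$ on }[0,4\lambda K^2], \tag{11}$$
and each $a$ lies in $(x_-,x_+)$. At the minimizer, Lemma 6 gives $\gamma(0)=0$, hence $0\in\operatorname{supp}\zeta$, and $d':=\partial_b\mathcal P_\mu=d-\kappa b$.

Since $\kappa b^2/2\le\mathcal P_\mu(0,0)-S(\mu,d)$, we can fix $\kappa$ so that $|d'-d|\le\epsilon/2$. Note that $\mathcal P_\mu(w,b)-bd'\ge S(\mu,d)$.

Let $\widetilde\rho$ be the Gibbs measure of $\widetilde Z$, and let $\mathcal O$ be the set of $k$-tuples with $|\xi^l\cdot\xi^{l'}|\le1/k$ for $l\ne l'$. We claim that for every $k$ and $c>0$,
$$\liminf_{N\to\infty}\mathbb P_0\big(\widetilde\rho^{\otimes k}(\mathcal O)\ge e^{-cN}\big)>0. \tag{12}$$

Let $\omega=\zeta([0,\lambda/(2k)])>0$ and $\theta\in(0,1)$. Round $\zeta$ down to a fine grid. This does not decrease the mass of $[0,\lambda/(2k)]$, and it changes $\mathcal P_\mu(\zeta,w,b)$ as little as we wish. The left side of (6) tends to $\mathcal P_\mu(w,b)$, so for large $N$ the integral in (6) is as small as we wish. The same is then true of the integrand at some $s\in[1-\theta,1]$. By Markov's inequality we can thus arrange that $\mathbb E\langle\mathbf 1_{\mathcal O}\rangle_s\ge\omega^{k-1}/2$.

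Next we compare $\langle\mathbf 1_{\mathcal O}\rangle_s$ with $\widetilde\rho^{\otimes k}(\mathcal O)$, on the event $\|Y\|_{\mathrm{op}}\le C\sqrt N$. Averaging the numerator of $\langle\mathbf 1_{\mathcal O}\rangle_s$ over $z$ gives at most $e^{Ck^2\theta N}\widetilde Z^k\widetilde\rho^{\otimes k}(\mathcal O)$. Keeping a single leaf $\alpha$ shows that its denominator is at least $e^{-Ck\sqrt\theta N}\widetilde Z^k$ with probability $1-o(1)$. So with probability $1-o(1)$,
$$\langle\mathbf 1_{\mathcal O}\rangle_s\le e^{Ck^2\sqrt\theta N}\,\widetilde\rho^{\otimes k}(\mathcal O).$$
Taking $\theta$ small proves (12).

Differentiability of $\mathcal P_\mu$ in $b$, Gaussian concentration and the Chernoff bound give $c'>0$ such that $\widetilde\rho(|\|\xi\|^2-d'|>1/k)\le e^{-c'N}$ with probability $1-o(1)$. Take $c<c'$ in (12). Then, with probability bounded away from zero, the tuples whose Gram matrix is entrywise within $1/k$ of $d'I$ have $\widetilde\rho^{\otimes k}$-mass at least $e^{-cN}/2$.

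For $k\ge2/\epsilon$ these tuples lie in $\mathcal S(m,d)$. On them, (4) with $1/k$ in place of $\epsilon$ gives
$$\frac1{kN}\sum_{l,i}\big(w_{m_i}\xi_i^l+b(\xi_i^l)^2\big)=bd'+O(k^{-1/2}),$$
with a constant depending on $w$ and $b$. The random variable whose mean is $V_N(\mu,d)$ concentrates, and so does $\frac1N\log\widetilde Z$. Letting $c\to0$, we obtain $\liminf_NV_N(\mu,d)\ge\mathcal P_\mu(w,b)-bd'-O(k^{-1/2})$. ∎

***Proof of Proposition 9.*** Let $\epsilon'=\epsilon/C_1$ for a large constant $C_1$, and let $k=\lceil1/\epsilon'\rceil$. Let $\mathcal A$ and $\mathcal D$ be grids of mesh $\epsilon'$. Color a pair of points by $\lfloor\|x-x'\|^2/\epsilon'\rfloor$. By Ramsey's theorem there is $R$, independent of $N$, such that any $R$ points of $[-K,K]^N$ contain a monochromatic $k$-set. Choose $j\ge R/(k\epsilon)$, and put $n=R+jk$ and $L=n^k$. Let $p=\inf_{|\mathcal L|\le L}\rho(\mathrm{Far}(\mathcal L))$.

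Draw $n$ independent points from $\rho$. With probability at least $p^n$, each of them is at squared distance at least $D$ from every barycenter of $k-1$ of its predecessors. On this event, extract $j$ disjoint monochromatic $k$-sets.

In one such set, all squared distances equal $2d+O(\epsilon')$ for some $d$. Seen from the barycenter of the set, the Gram matrix is then $dI+O(\epsilon')$ entrywise. The last point is far from the barycenter of the others, so $d\ge D-O(\epsilon')$. Round $d$ to $\mathcal D$ and the barycenter to $\mathcal A^N$. If $C_1$ is large, the set lies in one of the $\mathcal S(m,d)$.

Let $s$ be the sum in the statement. A union bound over the positions of the $j$ sets gives $p^n\le n^{jk}s^j$. Since $n/(jk)\le1+\epsilon$, the claim follows. ∎

***Proof of Proposition 10.*** *The center.* Put $r=\lambda q$, and let $g_0,\dots,g_N$ be independent standard Gaussians. On vectors of type $\mu$, the processes $G(m)+\sqrt{N\lambda q^2/2}\,g_0$ and $\sqrt r\sum_ig_im_i$ have equal variances. The covariance of the first exceeds that of the second by $\frac{N\lambda}2(m\cdot m'-q)^2\ge0$. By Slepian's lemma, for any real numbers $(u_a)$,
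$$\frac1N\log\mathbb E_0e^{\max_mG(m)}+\frac{\lambda q^2}4\le\log\mathbb E\exp\max_a\big(\sqrt r\,g_1a+u_a\big)-\sum_a\mu(a)u_a .$$

The right side is coercive in $u$ modulo constants, so we may choose a minimizer. Let $z$ have the Gaussian law tilted by $\exp\max_a(\sqrt rza+u_a)$, and let $A=A(z)$ be the maximizing $a$. Stationarity in $u$ says that $A\sim\mu$. The right side then equals $\sqrt r\,\mathbb E[zA]-h$, where $h$ is the relative entropy of $z$ with respect to $\mathcal N(0,1)$. It is non-negative, and $h\ge\frac14\mathbb Ez^2-\frac12\log2$, so $\mathbb Ez^2\le C$.

*The simplex.* Write $|w|_\mu^2=\sum_a\mu(a)w_a^2$. We insert the tilt $(w,b)$ using (4), drop the restriction to $\mathcal S(m,d)$, and apply (6). This gives
$$V_N(\mu,d)\le\mathcal P_\mu(w,b)-bd+C\sqrt\epsilon\,(|w|_\mu+|b|).$$
Let $\kappa=\epsilon^{1/4}$, and let $(w,b)$ minimize $\mathcal P_\mu(w,b)-bd+\frac\kappa2(|w|_\mu^2+b^2)$; a minimizer exists by (11). In the notation of Lemma 6, $\mathbb E[\xi|A]=-\kappa w_A$ and $\mathbb E\xi^2-d=-\kappa b$. Put
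$$\Delta^2=\mathbb E\big[\mathbb E[\xi|A]^2\big]+(\mathbb E\xi^2-d)^2\le C .$$
Lemma 6(2) now gives
$$U\le\sqrt r\,\mathbb E[zA]-h-\frac r2(q+d)-\mathbb E\,\mathrm{KL}(\mathsf Q_A\|\mathsf Q_*)-\sup J_\gamma-\frac{\Delta^2}\kappa+C\kappa. \tag{13}$$

*The channel.* Define $\mathsf Q$ as follows. On $[0,r]$, the path $y$ is a Brownian bridge from $0$ to $\sqrt rz$. Given this part of the path, the pair $(X,(y_{r+t}-y_r)_{t\ge0})$ has law $\mathsf Q_{A(z)}$. (If $r=0$, then $A=0$ and $h=0$.) By the chain rule,
$$\mathrm{KL}(\mathsf Q\|\mathsf Q_*)=h-\sqrt r\,\mathbb E[zX]+\frac r2\mathbb EX^2+\mathbb E\,\mathrm{KL}(\mathsf Q_A\|\mathsf Q_*).$$
Up to errors $O(\Delta)$, we have $\mathbb E[zX]=\mathbb E[zA]$, $\mathbb EX^2=q+d$, $\Gamma_{\mathsf Q}(r)=q$ and $\Gamma_{\mathsf Q}(r+t)=q+\gamma(t)$. With $J=J_{\Gamma_{\mathsf Q}}$, inequality (13) becomes
$$U\le-\mathrm{KL}(\mathsf Q\|\mathsf Q_*)-\Big(\sup_{t\ge r}J(t)-J(r)\Big)-\frac{\Delta^2}\kappa+C(\Delta+\kappa).$$
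If $U\le-\mathcal E(D)$ there is nothing to prove. Otherwise $\mathrm{KL}(\mathsf Q\|\mathsf Q_*)\le C$ and $\Delta\le C\sqrt\kappa$. Lemma 3 then gives $U\le-\mathcal E(D-C\sqrt\kappa)+C\kappa^{1/4}$, and we conclude by continuity of $\mathcal E$. ∎

***Proof of Lemma 3.*** Let $\hat r=\lambda\Gamma_{\mathsf Q}(r)$. Stretch the path from $[0,r]$ to $[0,\hat r]$ by Brownian scaling, and keep the later increments. If $r=0$, insert an independent Brownian piece instead. Call the resulting channel $\widehat{\mathsf Q}$.

Let $\mathsf Q_*^r$ be $\mathsf Q_*$ with the drift switched off on $[0,r]$. Then
$$\mathrm{KL}(\mathsf Q\|\mathsf Q_*)=\mathrm{KL}(\mathsf Q\|\mathsf Q_*^r)-\mathbb E[Xy_r]+\frac r2\mathbb EX^2 .$$
Our map sends $\mathsf Q_*^r$ to $\mathsf Q_*^{\hat r}$, so the first term does not increase. The bound on the divergence implies $\mathbb Ey_r^2\le Cr$. Hence the other two terms change by at most $C|\sqrt{\hat r}-\sqrt r|\le C\sqrt\Delta$.

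Moreover, $\hat r/\lambda$ is a fixed point of $\widehat{\mathsf Q}$, we have $\mathrm{mmse}_{\widehat{\mathsf Q}}(\hat r)=\mathrm{mmse}_{\mathsf Q}(r)$, and $\Gamma_{\widehat{\mathsf Q}}(\hat r+t)\le\Gamma_{\mathsf Q}(r+t)$. So the rise of the new potential to the right of $\hat r$ is at most $\sup_{t\ge r}J(t)-J(r)+C\Delta$. Applying $(\star)$ proves the inequality.

Given $D<D_{\max}$, choose a law for $X$ with bounded density with respect to $P$ and variance $v>D$. Let $\mathsf Q_1$ be the channel in which $X$ has this law and $y$ has no drift until time $\lambda K^2$, and drift $X$ afterwards. It is admissible in (2) with $q=(\mathbb EX)^2$, so $\mathcal E(D)<\infty$.

The map $\mathsf Q\mapsto\mathrm{mmse}_{\mathsf Q}(t)$ is concave, and Lipschitz in total variation uniformly in $t$. Given $\theta>0$, choose $\delta>0$ with $(1-\theta)(D-\delta)+\theta v>D$. Let $(\mathsf Q,q)$ be $\theta$-optimal for $\mathcal E(D-\delta)$. Apply the inequality to $(1-\theta)\mathsf Q+\theta\mathsf Q_1$ at $r=\lambda q$, with $\Delta=C\theta$. This gives $\mathcal E(D+)\le\mathcal E(D-)+C\sqrt\theta$, so the monotone function $\mathcal E$ is continuous.

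Finally, $(\mathsf Q_*,q^*)$ has cost zero. Conversely, if a sequence of admissible pairs has cost tending to zero, then $\mathsf Q\to\mathsf Q_*$ in total variation by Pinsker's inequality. Any limit point $q$ then maximizes $F_{\mathsf Q_*}$ and satisfies $\mathbb E_PX^2-q\ge D$. ∎

***Proof of Lemma 4.*** For large $C$, the event $\|Y\|_{\mathrm{op}}\le C\sqrt N$ fails with probability at most $e^{-2\Theta N}$ under both laws. On it, $Z\le e^{CN}$. We have $G(m+\xi)=G(m)+G(\xi)+N\,v\cdot\xi$ with $v=\sqrt{\lambda/N}\,Ym$ and $\|v\|\le C$. Applying (4) to $v$ and to $m$, we find on $\mathcal S(m,d)$ that
$$-\frac1k\sum_lH(x^l)=G(m)-\frac{N\lambda}4\big(\|m\|^4+2d\|m\|^2\big)-\frac1k\sum_lH(\xi^l)+O(N\sqrt\epsilon).$$

Under $\mathbb P_0$, the variance of $\frac1k\sum_lG(\xi^l)$ is $\frac{N\lambda}{2k^2}\sum_{l,l'}(\xi^l\cdot\xi^{l'})^2\le CN\epsilon$. By Gaussian concentration, the random variable whose mean is $V_N(\mu,d)$ deviates by more than $\epsilon^{1/4}$ with probability at most $2e^{-N/(C\sqrt\epsilon)}$. For small $\epsilon$ this absorbs the union bound over $(m,d)$. It also absorbs the factor $Z\le e^{CN}$ needed to pass to $\mathbb P_\lambda$. ∎

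***Proof of Lemma 5.*** (a) Let $u_t=B_t+\int_0^t\zeta(s)M_s\,\mathrm ds$. By Itô's formula, the drift of $f(t,u_t)$ is $\zeta(M^\top\nabla f-\frac12|\nabla f|^2)\le\frac\zeta2|M|^2$. By the Gibbs variational principle,
$$\mathbb Ef(T,u_T)\ge\mathbb E[X^\top u_T]-\frac T2\mathbb E|X|^2-\mathbb E\,\mathrm{KL}(\mathrm{Law}(X|\mathcal F_T)\|\nu).$$
Also $\mathbb E[X^\top u_T]=\mathbb E[X^\top B_T]+\int_0^T\zeta(t)\,\mathbb E|M_t|^2\,\mathrm dt$. Together these give
$$f(0,0)\ge-\mathcal I_T(X,\nu)-\frac12\int_0^T(1-\zeta(t))\,\mathbb E|M_t|^2\,\mathrm dt,$$
which is the claim by Fubini's theorem.

(b) On $[0,T]$, the law $\mathsf Q_*$ has density $e^{Xy_T-TX^2/2}$ with respect to the product of $P$ and Wiener measure. So the law of $y$ under $\mathsf Q$ has finite entropy with respect to Wiener measure. By [Föl85], $\mathrm dy_t=v_t\,\mathrm dt+\mathrm dB_t$ in the filtration of $y$, and this entropy equals $\frac12\mathbb E\int_0^Tv_t^2\,\mathrm dt$. The chain rule shows that the divergence of $\mathsf Q$ from $\mathsf Q_*$, restricted to $(X,y_{\le T})$, equals
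$$\mathcal I_T(X,P)+\frac12\mathbb E\int_0^T(v_t-M_t)^2\,\mathrm dt. \tag{14}$$
This proves (b). ∎

***Proof of Lemma 6.*** The terminal condition of $f_a=f^{\nu_a}_\zeta$ has bounded derivatives of all positive orders. As in [AC15, JT16], $f_a$ inherits this property and depends continuously on $\zeta$. So for any $T>4\lambda K^2$ there is a minimizer $\zeta$ among the measures on $[0,T]$.

Let $\mathrm du_t=\zeta(t)f_a'(t,u_t)\,\mathrm dt+\mathrm dB_t$ with $u_0=0$. Given this path, draw $\xi$ from the law proportional to $e^{\xi u_T-T\xi^2/2}\mathrm d\nu_a(\xi)$. By Itô's formula, $M_t=f_a'(t,u_t)$ is a martingale, so $M_t=\mathbb E[\xi|\mathcal F_t]$. For this choice, both inequalities in the proof of Lemma 5(a) are equalities.

Let $\mathsf Q_a$ be the law of $X=a+\xi$ and $y_t=B_t+\int_0^t(a+M_s)\,\mathrm ds$, continued with drift $X$ after time $T$. The path $u$ solves a Lipschitz equation driven by $y$, so $y$ and $B$ generate the same filtration on $[0,T]$. By (14),
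$$\mathrm{KL}(\mathsf Q_a\|\mathsf Q_*)=\mathcal I_T(X,P)=\mathcal I_T(\xi,\nu_a)+\mathbb E[w_a\xi+b\xi^2].$$

Linearize the equation for $f_a$ and apply the Feynman–Kac formula. The derivatives of $f_a(0,0)$ in $w_a$, in $b$, and in the direction $\tilde\zeta-\zeta$ are respectively
$$\mathbb E\xi,\qquad\mathbb E\xi^2,\qquad\frac12\int_0^T\big(\tilde\zeta(t)-\zeta(t)\big)\,\mathbb EM_t^2\,\mathrm dt .$$
So the derivative of $\mathcal P_\mu(\cdot,w,b)$ in that direction is $-\int J_\gamma\,\mathrm d(\tilde\zeta-\zeta)$, and $\zeta$ is carried by the maximizers of $J_\gamma$. These lie in $[0,4\lambda K^2]$ because $\gamma\le4K^2$. As $T$ was arbitrary, this proves the attainment and (2).

The function $\mathcal P_\mu$ is convex, being a limit of free entropies. It is touched from above at $(w,b)$ by the differentiable function $\mathcal P_\mu(\zeta,\cdot,\cdot)$. This proves (1).

For (3), suppose that $t_0=\min\operatorname{supp}\zeta>0$. Then $t_0$ maximizes $J_\gamma$, so $\gamma(t_0)=t_0/\lambda$. On $[0,t_0]$ we have $u=B$. Expanding $f_a'(t_0,B_{t_0})$ in Hermite polynomials gives $\gamma(t)=\sum_jc_j(t/t_0)^j$ with $c_j\ge0$ and $c_0=\gamma(0)=0$. The function $f_a'(t_0,\cdot)$ is bounded and non-constant, hence not affine, so $c_j>0$ for some $j\ge2$. Therefore $\gamma(t)<t/\lambda$ on $(0,t_0)$ and $J_\gamma(t_0)<J_\gamma(0)$, a contradiction. ∎

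## 4 Proof of Theorem 2

Let $\phi_0=\mathcal P_{\delta_0}(0,0)$. By (5), $\phi_0=\lim\frac1N\mathbb E_0\log Z=-\lim\frac1N\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)$.

*The upper bound.* Let $\mathcal O$ be the set of $k$-tuples with $|x^l\cdot x^{l'}|\le1/k$ for $l\ne l'$. Given $x^1,\dots,x^j$ with $j<k$, let $\widehat M$ be $\sum_lx^lx^{l\top}$ normalized to unit norm, or zero if this sum vanishes. If $\alpha\le1/(K^2k^3)$, then $x^\top\widehat Mx\le\alpha N$ implies $|x\cdot x^l|\le1/k$ for all $l\le j$. Integrating the replicas one at a time, we get
$$\inf_{\widehat M}Z(x^\top\widehat Mx\le\alpha N)\le Z^{\otimes k}(\mathcal O)^{1/k}.$$
On $\mathcal O$, the variance of $\frac1k\sum_lG(x^l)$ is at most $CN/k$. By Gaussian concentration,
$$\varpi_N(\alpha)\le\mathbb E_0\big[Z^{\otimes k}(\mathcal O)^{1/k}\big]\le\exp\big(\mathbb E_0\log Z+CN/k\big).$$

*The lower bound.* The function $\mathcal P_{\delta_0}$ is convex and even in $w$. So $S(\delta_0,d)=\phi_0$ for $d=\partial_b\mathcal P_{\delta_0}(0,0)$. By Proposition 8, for large $k$ we have $Z^{\otimes k}(\mathcal S(0,d))\ge e^{kN(\phi_0-\epsilon)}$ with $\mathbb P_0$-probability tending to one.

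Inequality (4) also holds for the nearly orthogonal matrices $x^lx^{l\top}/N$. Hence, for any $\widehat M$, at most a fraction $C\epsilon/\alpha^2$ of the points of a tuple satisfy $x^\top\widehat Mx>\alpha N$. Arguing as in (10) gives $\liminf_N\frac1N\log\varpi_N(\alpha)\ge\phi_0$ for every $\alpha>0$.

*The potential at zero.* Under (1), $-H(x)$ equals its value at $Y=W$ plus $\frac{N\lambda}2(x\cdot x^*)^2$. The Gibbs measure at $Y=W$ is independent of the centered vector $x^*$. By Hoeffding's inequality, it gives mass $1-o(1)$ to $\{|x\cdot x^*|\le\epsilon\}$ with high probability. Therefore $\Phi(0)=\phi_0$. ∎

## References

[AC15] A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.

[BDM+16] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. arXiv:1606.04142.

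[BG20] G. Biroli and A. Guionnet. Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices. *Electron. Commun. Probab.*, 2020.

[Che23] H.-B. Chen. On the self-overlap in vector spin glasses. arXiv:2311.09880.

[CI26] H.-B. Chen and V. Issa. Parisi formula and large deviations for mean-field spin glasses with Mattis interactions. arXiv:2603.12033.

[CM25] H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with non-convex interactions. *Probab. Math. Phys.*, 2025.

[CPS23] W.-K. Chen, D. Panchenko and E. Subag. Generalized TAP free energy. *Comm. Pure Appl. Math.*, 2023.

[DAM17] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

[EK18] A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. arXiv:1801.01593.

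[EKJ17] A. El Alaoui, F. Krzakala and M. I. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.

[Föl85] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[GKKZ23] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283.

[Gue03] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.

[Har68] E. A. Haroutunian. Bounds for the exponent of the probability of error for a semicontinuous memoryless channel. *Probl. Peredachi Inf.*, 1968.

[JT16] A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.*, 2016.

[LM19] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.

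[Mar74] K. Marton. Error exponent for source coding with a fidelity criterion. *IEEE Trans. Inform. Theory*, 1974.

[Mou23] J.-C. Mourrat. Un-inverting the Parisi formula. Preprint, 2023.

[Pan13] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[Pan18] D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.*, 2018.

[Pei26] Y. R. Pei. TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490.

[SGB67] C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Inform. Control*, 1967.

[Sub18] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[Tal07] M. Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. *J. Stat. Phys.*, 2007.
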